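# Constructing a subgradient from partial subdifferentials: a sharp dimension threshold for convex functions and deterministic methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one *probe* of a convex function of $n$ variables reveals its directional derivatives at a fixed point along an entire subspace of dimension at most $k$. Equivalently, a probe reveals the whole partial subdifferential for that subspace. We show that some deterministic method always constructs an exact subgradient from finitely many adaptively chosen probes if and only if $n\le k(k+1)/2+1$. The compass difference of Khan and Yuan attains this bound for $k=1$. For $k=2$, bivariate restrictions suffice for four variables but not for five. The lower bound holds even if the number of probes may depend on the function. Whenever the task is solvable, the optimal number of probes is determined to within one. The same threshold governs locating a point of a compact convex set from its $k$-dimensional shadows. Examples show that, for $k\ge3$, both adaptivity and convexity are needed to reach the threshold.

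## 1 Introduction

Directional derivatives of a nonsmooth function are often easier to obtain than subgradients. Khan and Yuan [8] showed that, in two variables, four directional derivatives can be assembled into a subgradient, which they call the *compass difference*. For convex functions, this says that a planar compact convex set contains the center of its bounding box. That geometric fact had also been proved by Charron-Bost, Függer and Nowak [4, Lemma 5]. Khan and Yuan showed that the coordinate directions do not suffice in three variables, and left an extension to more variables for future work.

Their construction can be read as a rule for combining partial subdifferentials: two univariate restrictions of a convex function yield a subgradient in two variables. This raises the question of how far such rules can go. If the subdifferential of any restriction to $k$ variables is available, in how many variables can a subgradient be constructed?

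This article answers that question for convex functions and deterministic methods. Finitely many adaptively chosen restrictions, to subspaces of dimension at most $k$ through the given point, suffice exactly when
$$
n\le \frac{k(k+1)}2+1 .
$$
For $k=1,2,3,4$, the largest dimensions are thus $2,4,7,11$. The bound is attained by $k-1$ steps in the spirit of Nesterov's lexicographic differentiation [11], followed by one compass difference. The main contribution is the lower bound. With one more variable, every deterministic method either runs forever or returns a wrong answer on some convex function.

The closest earlier work, besides [8], is that of Audet and Hare [2]. They reconstruct a polyhedral subdifferential from finitely many directional derivatives when it is planar or has at most three vertices. Their setting belongs to geometric probing [5], which, like geometric tomography [6], is chiefly concerned with recovering a whole set. Here only one point is sought, but the set is arbitrary. Oracle reductions in convex optimization [7, 9] produce approximate solutions in every dimension, and do not decide whether an exact one can be found. To our knowledge, the threshold for $k\ge2$ has not been considered before.

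The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [10]. For $k\ge2$, each answer commits the oracle to infinitely many values, and later subspaces may be chosen to intersect earlier ones. Polyhedral answers cannot work (Example 4.3). We instead build the answers from the locally nonconical sets studied by Akemann, Shell and Weaver [1], using a countable Minkowski average that prevents a new answer from creating small faces at the relevant points.

Section 2 collects the required convex analysis. Section 3 proves both bounds, and Section 4 examines the assumptions through examples.

## 2 Mathematical background

The orthogonal projection onto a subspace $L\subset\mathbb R^n$ is $P_L$, and $e_1,\dots,e_n$ are the coordinate vectors. For a convex set $C$, we write $\operatorname{cl}C$ for its closure, $\operatorname{ri}C$ for its relative interior, and $\operatorname{par}C$ for the subspace parallel to its affine hull. Standard facts on relative interiors, separation, polarity and faces are used as in [12].

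### 2.1 Directional derivatives and partial subdifferentials

Let $f$ be a finite convex function on an open convex set containing $x$. Then $C=\partial f(x)$ is nonempty, compact and convex, and
$$
f'(x;d)=\sigma_C(d):=\max\{\langle s,d\rangle:s\in C\}.
$$
The restriction of $f'(x;\cdot)$ to a subspace $L$ is the support function of $P_LC$, so each of these determines the other. The set $P_LC$ is also the *partial subdifferential* for $L$, that is, the subdifferential at $0$ of the function $d\mapsto f(x+d)$ on $L$. Every nonempty compact convex set $C$ is a subdifferential, since $C=\partial\sigma_C(0)$.

The compass theorem will be used in the following form.

**Proposition 2.1** ([8, Section 3.4]; [4, Lemma 5]). *If a nonempty compact convex subset of $\mathbb R^2$ has coordinate projections $[a_1,b_1]$ and $[a_2,b_2]$, then it contains $\frac12(a_1+b_1,\,a_2+b_2)$.*

### 2.2 Faces and feasible directions

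A *face* of a closed convex set $C$ is a nonempty convex subset that contains every segment of $C$ whose relative interior it meets. Faces are closed. Each $s\in C$ lies in the relative interior of exactly one face, its *minimal face*. Define
$$
D(C,s):=\{d: s+td\in C\text{ for some }t>0\},\qquad M(C,s):=D(C,s)\cap(-D(C,s)).
$$
The cone $D(C,s)$ of feasible directions is convex but need not be closed. Its polar is the normal cone $N(C,s)$. The subspace $M(C,s)$ is parallel to the minimal face of $s$.

**Definition 2.2.** A closed convex set $C$ is *locally nonconical* if, for each $s\in C$ and $d\in D(C,s)$, there exist $\delta>0$ and a neighborhood $U$ of $s$ with $(C\cap U)+\delta d\subset C$.

By convexity, $\delta$ may always be decreased. This is a reformulation of the definition in [1]; only the form stated here will be used.

Finally, a convergent series $\sum_{j\ge1}2^{-j}y_j$ in $\mathbb R^n$ has its sum in the convex hull of the points $y_j$. Otherwise the sum would be a relative boundary point of this hull. An affine function that is nonnegative and nonconstant on the hull would then vanish at the sum, and hence at every $y_j$, which is impossible.

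## 3 Constructing a subgradient from partial subdifferentials

This section defines the probing model, presents a method, and shows that no deterministic method works in a higher dimension. The integers $n,k\ge1$ are fixed throughout.

### 3.1 Probes

**Definition 3.1.** A *$k$-probe* of $f$ at $x$ specifies a subspace $L$ with $\dim L\le k$, and receives the restriction of $f'(x;\cdot)$ to $L$. A *deterministic method* is any rule that assigns, to each finite history of probes and answers, either another probe or an output vector. It *constructs a subgradient* if, for every convex $f$, it stops after finitely many probes with an output in $\partial f(x)$.

No computability or continuity is required of a method. The relevant dimension count is
$$
S(q):=\sum_{i=0}^{q-1}\max\{k-i,0\}.
$$
Thus $S(0)=0$, and $S(q)=k(k+1)/2$ for all $q\ge k$.

### 3.2 A method for few variables

The following method fixes one block of coordinates with each probe. Every fixed block uses up at most one dimension of each later probe.

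**Proposition 3.2.** *If $q\le k$ and $n\le S(q)$, then $q$ probes suffice to construct a subgradient deterministically. If $n=S(k)+1$, then $k+1$ probes suffice.*

*Proof.* In the first case, split $\mathbb R^n$ into coordinate subspaces $B_1,\dots,B_q$ with $\dim B_i\le k-i+1$. Put $C_0:=\partial f(x)$. Recursively, let $u_i$ be a point of largest Euclidean norm in $P_{B_i}C_{i-1}$. By the Cauchy–Schwarz inequality,
$$
C_i:=\{s\in C_{i-1}:P_{B_i}s=u_i\}=\operatorname*{argmax}_{s\in C_{i-1}}\langle u_i,s\rangle .
$$
If a subspace $L$ contains $u_1,\dots,u_{i-1}$, then $P_LC_{i-1}$ is obtained from $P_LC_0$ by maximizing $\langle u_1,\cdot\rangle,\dots,\langle u_{i-1},\cdot\rangle$ in succession. Hence a probe of $\operatorname{span}\{u_1,\dots,u_{i-1}\}+B_i$, whose dimension is at most $k$, reveals $P_{B_i}C_{i-1}$ and allows $u_i$ to be chosen. The nonempty set $C_q\subset\partial f(x)$ consists of the point $u_1+\dots+u_q$.

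In the second case, take $\dim B_i=k-i+1$ for $i<k$, and $\dim B_k=2$. Find $u_1,\dots,u_{k-1}$ as before. Then probe $\operatorname{span}\{u_1,\dots,u_{k-1},e\}$ for each of the two coordinate vectors $e\in B_k$. This reveals both coordinate projections of the planar set $P_{B_k}C_{k-1}$, so Proposition 2.1 provides a point $v$ of that set. Then $u_1+\dots+u_{k-1}+v\in C_{k-1}\subset\partial f(x)$. ∎

### 3.3 Three geometric lemmas

The resisting oracle will use sets of the following kind.

**Definition 3.3.** A nonempty closed convex set is *admissible* if it is locally nonconical and the family of subspaces $\operatorname{par}F$, over all its faces $F$, is countable.

Nonempty polyhedra are admissible. The next lemma provides further examples. Preservation of local nonconicality under intersections and linear images of compact sets is known [1, Propositions 7 and 8]; the short arguments are included for completeness.

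**Lemma 3.4.**

*(a) A nonempty intersection of two admissible sets is admissible.*

*(b) If $C$ is compact and admissible and $L$ is a subspace, then $P_LC$ and $C+L^\perp$ are admissible.*

*(c) If $C_1,C_2,\dots$ are admissible and lie in a common bounded set, then $\sum_{j\ge1}2^{-j}C_j$ is compact and admissible.*

*Proof.* Part (a) follows from $D(C\cap C',s)=D(C,s)\cap D(C',s)$ and the corresponding identity for $M$.

For (b), put $\Pi:=C$ and $T:=P_L$. For (c), put $\Pi:=\prod_jC_j$, with the product topology, and $T(a):=\sum_j2^{-j}a_j$. In both cases $\Pi$ is compact and $T$ is continuous and affine, so $Y:=T(\Pi)$ is compact and convex.

Fix $s\in Y$ and $d\in D(Y,s)$, scaled so that $s+d=T(b)$ for some $b\in\Pi$. We claim that each $a\in T^{-1}(s)$ has an open neighborhood $U_a$ in $\Pi$ and a number $\delta_a>0$ for which
$$
T(U_a)+\delta_ad\subset Y.
$$
In (b), apply Definition 2.2 to $b-a\in D(C,a)$. In (c), we have $d=\sum_j2^{-j}(b_j-a_j)$. By the last observation of Section 2.2, $d$ is a *finite* sum $\sum_{j\le J}2^{-j}d_j$ with $d_j\in D(C_j,a_j)$. Applying Definition 2.2 to these $J$ components proves the claim.

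Finitely many sets $U_a$ cover $T^{-1}(s)$. The complement of their union has a compact image that omits $s$. So the least of the corresponding numbers $\delta_a$ works for all points of $Y$ near $s$, and $Y$ is locally nonconical.

Now let $F$ be a face of $Y$. In (b), $F$ is the projection of the face $T^{-1}(F)$ of $C$, so there are countably many possibilities for $\operatorname{par}F$. Both properties pass to the cylinder $C+L^\perp=P_LC+L^\perp$.

In (c), let $F_j:=\{a_j:a\in T^{-1}(F)\}$. This convex set is a face of $C_j$, as is seen by varying only the $j$th component. If $a,b\in T^{-1}(F)$, then exchanging their $j$th components preserves the midpoint of their images. Both new images therefore lie in $F$, and so $b_j-a_j\in\operatorname{par}F$. Since also $F\subset\sum_j2^{-j}F_j$, we obtain $\operatorname{par}F=\sum_j\operatorname{par}F_j$. This sum of subspaces equals a finite subsum, so there are again countably many possibilities. ∎

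The next lemma is the key construction. It enlarges a subset $K$ of $Q$ without reaching any new face of $Q$. Moreover, at every point of the enlarged set, each direction that leads into $Q$ and out of the minimal face remains feasible.

**Lemma 3.5.** *Let $Q$ be compact and admissible, and let $K\subset Q$ be nonempty, compact and convex. There is a compact admissible set $Z$ with $K\subset Z\subset Q$ such that:*

*(a) $D(Z,s)=D(Q,s)$ for each $s\in K$;*

*(b) every face of $Q$ that meets $Z$ also meets $K$;*

*(c) $D(Q,s)\setminus M(Q,s)\subset D(Z,s)$ for each $s\in Z$.*

*Proof.* Let $H_1,H_2,\dots$ enumerate the closed halfspaces with rational coefficients that contain $K$, and define
$$
Z:=\sum_{j\ge1}2^{-j}(Q\cap H_j).
$$
Then $K\subset Z\subset Q$, and $Z$ is compact and admissible by Lemma 3.4. Some $H_j$ contains $Q$. For that index, $s+2^{-j}(Q-s)\subset Z$ whenever $s\in K$, which proves (a).

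If $\sum_j2^{-j}a_j$ lies in a face $F$ of $Q$ and each $a_j\in Q$, then each $a_j\in F$. Thus
$$
Z\cap F=\sum_{j\ge1}2^{-j}(F\cap H_j).\tag{3.1}
$$
Disjoint compact convex sets can be strictly separated by a rational hyperplane. So if $F$ misses $K$, then it misses some $H_j$, and (3.1) yields (b).

For (c), take $s\in Z$ and $d\in D(Q,s)\setminus M(Q,s)$, scaled so that $s+2d\in Q$. Let $F$ be the minimal face of $s+d$ in $Q$. Then $s\in F$, but $s\notin\operatorname{ri}F$ because $-d$ is infeasible. Hence some affine function $\alpha$ satisfies $\alpha(s)=0$, $\alpha\le0$ on $F$, and $\alpha<0$ on $\operatorname{ri}F$. We claim that
$$
N(Z\cap F,s)=N(F,s).\tag{3.2}
$$

If not, some affine function $\beta$ vanishes at $s$, is nonpositive on $Z\cap F$, and is positive at a point $z\in F$. We may take $z\in\operatorname{ri}F$. Consider the compact convex set
$$
G:=\{y\in F:\alpha(y)=0,\ \beta(y)\ge\beta(z)\}.
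$$
This set misses $\operatorname{conv}(K\cup\{z\})$. Indeed, suppose that $\lambda z+(1-\lambda)y\in G$, with $y\in K$ and $\lambda\in[0,1]$. Since $\alpha(z)<0$, we have $\lambda<1$, so $y$ lies in the face $F$. Then $\alpha(y)\le0$ forces $\lambda=0$. But $y\in Z\cap F$ gives $\beta(y)\le0<\beta(z)$, so $y\notin G$.

Consequently, some $H_j$ contains $z$ and misses $G$. Write $s=\sum_i2^{-i}a_i$ as in (3.1). Since $\alpha(s)=0$, we have $\alpha(a_j)=0$. Since $s$ maximizes $\beta$ on $Z\cap F$, the point $a_j$ maximizes $\beta$ on $F\cap H_j$, so $\beta(a_j)\ge\beta(z)$. Thus $a_j\in G\cap H_j$, a contradiction. This proves (3.2).

By polarity, $D(Z\cap F,s)$ and $D(F,s)$ have the same closure, and hence the same relative interior. Since $s+d\in\operatorname{ri}F$, this relative interior contains $d$. Therefore $d\in D(Z,s)$. ∎

To measure what a method has learned near a point $s$ of a compact convex set $Q$, define
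$$
D_0(Q,s):=D(Q,s),\qquad D_{i+1}(Q,s):=D_i(Q,s)\cap\bigl(-\operatorname{cl}D_i(Q,s)\bigr),
$$
and $V_i(Q,s):=\operatorname{span}D_i(Q,s)$. Geometrically, each step passes to the smallest exposed face containing $s$ within the preceding face. The arguments $(Q,s)$ are omitted when they are clear.

**Lemma 3.6.** *Let $s$ belong to a compact convex set $Q$.*

*(a) The cones $D_i$ decrease and contain $M$. There is an index $\ell\ge0$ such that $D_i=M$ exactly when $i\ge\ell$.*

*(b) For each $i$, $\operatorname{ri}D_i+V_{i+1}\subset\operatorname{ri}D_i$. If $i<\ell$, then $\operatorname{ri}D_i$ misses $M$.*

*(c) Each $V_i$ equals $\operatorname{par}F$ for some face $F$ of $Q$.*

*(d) If $y$ lies in the minimal face of $s$, then $V_i(Q,y)\subset V_i(Q,s)$ for each $i$.*

*(e) Let $Q'\subset Q$ be compact and convex, with $s\in Q'$, and put $D':=D(Q',s)$. If $D\setminus M\subset D'$ and $D'\cap M$ spans $M$, then $V_i(Q',s)=V_i(Q,s)$ for all $i\le\ell$.*

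*Proof.* The inclusions in (a) follow by induction. Observe that
$$
V_{i+1}\subset\operatorname{cl}D_i\cap(-\operatorname{cl}D_i).\tag{3.3}
$$
If $D_i$ is a subspace, then it equals $M$. Otherwise $\operatorname{cl}D_i\ne V_i$, and (3.3) gives $\dim V_{i+1}<\dim V_i$. This proves (a).

By (3.3), translations in $V_{i+1}$ preserve $\operatorname{cl}D_i$, and so they preserve its relative interior $\operatorname{ri}D_i$. If $\operatorname{ri}D_i$ meets $M\subset V_{i+1}$, it therefore contains $0$, and $D_i$ is a subspace. This proves (b).

For (c), put $F_0:=Q$ and $F_{i+1}:=F_i\cap(s+N(F_i,s)^\perp)$. Each $F_{i+1}$ is an intersection of exposed faces of $F_i$, and is thus a face of $Q$. The subspace $N(F_i,s)^\perp$ is the largest subspace in $\operatorname{cl}D(F_i,s)$. Induction gives $D(F_i,s)=D_i$, so $\operatorname{par}F_i=V_i$.

In (d), we may write $s=\lambda y+(1-\lambda)z$ with $z\in Q$ and $0<\lambda<1$. Hence $D(Q,y)\subset D(Q,s)$, and the recursion preserves this inclusion.

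For (e), if $i<\ell$, then $D'\cap D_i$ contains $\operatorname{ri}D_i$ by (b). It therefore has the same closure and span as $D_i$. Induction now gives $D_i(Q',s)=D'\cap D_i$ for all $i\le\ell$. For $i=\ell$, this cone spans $M$ by assumption. ∎

### 3.4 The lower bound

The oracle maintains an outer set $Q$ and a flat inner set $K$, both consistent with all previous answers. Each point of $K$ must be free to move within $Q$ to either side of the hyperplane containing $K$.

**Definition 3.7.** A *resisting pair of level $t\ge0$* consists of a compact admissible set $Q$ and a nonempty compact convex set $K\subset Q$, lying in a hyperplane $\{\langle p,\cdot\rangle=a\}$, such that every $s\in K$ satisfies
$$
M(Q,s)\not\subset p^\perp,\tag{3.4}
$$
$$
\dim V_i(Q,s)\ge n-S(\min\{i,t\})\qquad\text{for all }i\ge0.\tag{3.5}
$$
A subspace $L$ is *matched* by the pair if $P_LK=P_LQ$.

The following lemma shows that a resisting pair prevents a method from stopping, and that it can be maintained through another probe.

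**Lemma 3.8.** *Let $(Q,K)$ be a resisting pair of level $t$.*

*(a) There are two disjoint nonempty compact convex subsets of $Q$ that have the same projection as $Q$ on every matched subspace.*

*(b) Suppose that $n\ge S(t+1)+2$, and let $L$ be a subspace with $\dim L\le k$. There is a resisting pair $(Q',K')$ of level $t+1$ that matches $L$, has $Q'\subset Q$, and satisfies $P_{\tilde L}K'=P_{\tilde L}Q'=P_{\tilde L}Q$ for every $\tilde L$ matched by $(Q,K)$.*

*Proof.* **Step 1: moving the hyperplane.** Let $Z$ be given by Lemma 3.5. For each $s\in K$, the subspace $M(Z,s)=M(Q,s)$ contains a vector $d$ with $\langle p,d\rangle=1$. Apply Definition 2.2 in $Z$ to both $d$ and $-d$, and take a finite cover of $K$. This gives $\eta>0$ such that every $y\in K$ is the midpoint of points $y^+,y^-\in Z$ with
$$
\langle p,y^\pm\rangle=a\pm\eta.
$$
Since $Z$ is bounded, for all $(p',a')$ near $(p,a)$, the hyperplane $H':=\{\langle p',\cdot\rangle=a'\}$ strictly separates $y^+$ from $y^-$ for every $y\in K$. Put $K':=Z\cap H'$.

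Let $\tilde L$ be matched. Any extreme point of $P_{\tilde L}Q$ is the projection of some $y\in K$. By extremality, the whole segment $[y^-,y^+]$ projects to that point, and this segment meets $K'$. A compact convex set is the convex hull of its extreme points, so
$$
P_{\tilde L}K'=P_{\tilde L}Q.\tag{3.6}
$$
Taking $p'=p$ and two different values of $a'$ proves (a).

**Step 2: answering the probe.** Since $Q$ is admissible, there are only countably many subspaces $(\operatorname{par}F)\cap L^\perp$ with $F$ a face of $Q$. Choose $p'$ in Step 1 so that it is not orthogonal to any nonzero one of them. Define
$$
Q':=Q\cap(K'+L^\perp).
$$
This set is compact and admissible by Lemma 3.4. We have $K'\subset Q'\subset Q$ and $P_LQ'=P_LK'$. Together with (3.6), this gives all the claims about projections.

It remains to verify (3.4) and (3.5) for the new pair at each $s\in K'$. Fix such a point, and let $D,M,D_i,V_i,\ell$ refer to $(Q,s)$. Put
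$$
E:=D(K',s)=D(Z,s)\cap(p')^\perp,\qquad D':=D(Q',s)=D\cap(E+L^\perp).
$$
Lemma 3.5(c) gives
$$
(D\setminus M)\cap(p')^\perp\subset E.\tag{3.7}
$$

**Step 3: properties inherited from $K$.** Let $F$ be the minimal face of $s$ in $Q$. By Lemma 3.5(b), it contains some $y\in K$. Lemma 3.6(d) then yields
$$
\dim V_i\ge n-S(\min\{i,t\})\qquad\text{for all }i.\tag{3.8}
$$
By Lemma 3.5(a) at $y$, the set $Z\cap F$ has the same affine hull as $F$. It also contains $y^+$ and $y^-$, which lie strictly on opposite sides of $H'$. Hence $H'$ meets its relative interior, and
$$
M\not\subset(p')^\perp,\qquad \operatorname{span}(E\cap M)=M\cap(p')^\perp.\tag{3.9}
$$

**Step 4: a direction that the probe cannot see.** Let $r$ be the least index for which $P_LV_{r+1}=P_LV_r$. Then $r\le\ell$. The projected dimension drops at each earlier step, so $\dim P_LV_r\le k-r$. Define
$$
W:=V_{r+1}\cap L^\perp,\qquad m:=\min\{r+1,t\}.
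$$
Since $S(m+1)-S(m)\ge k-r-1$, inequality (3.8) gives
$$
\dim W\ge n-S(m)-(k-r)\ge n-S(m+1)-1\ge n-S(t+1)-1\ge1.
$$
By Lemma 3.6(c) and the choice of $p'$, there is a vector $w\in W$ with $\langle p',w\rangle=1$.

**Step 5: the case $r<\ell$.** We show that $D'=D$. Since $P_LV_r=P_LV_{r+1}$, any point of $\operatorname{ri}D_r$ can be translated into $L^\perp$ by a vector in $V_{r+1}$. By Lemma 3.6(b), the resulting point $z$ satisfies
$$
z+\tau w\in(\operatorname{ri}D_r)\cap L^\perp\subset D\setminus M\qquad\text{for all }\tau\in\mathbb R.
$$
Given $d\in D$, choose $\tau$ so that $e:=d+z+\tau w\in D$ is orthogonal to $p'$. If $e$ belonged to $M$, then $-(z+\tau w)=d-e$ would belong to $D$, contradicting $z+\tau w\notin M$. Thus $e\in E$ by (3.7), and so $d\in E+L^\perp$.

This proves $D'=D$. The required conditions at $s$ now follow from (3.8) and (3.9).

**Step 6: the case $r=\ell$.** Here $W=M\cap L^\perp$. This subspace lies in $D'$, so it lies in $M(Q',s)$. Since $w\in W$, condition (3.4) holds for the new pair.

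If $d\in D\setminus M$, then $d-\langle p',d\rangle w$ belongs to $(D\setminus M)\cap(p')^\perp$. Hence (3.7) gives $D\setminus M\subset D'$. Moreover, $D'\cap M$ contains $E\cap M$ and $w$, so it spans $M$ by (3.9). Lemma 3.6(e) and (3.8) now give (3.5) at level $t+1$ for all $i\le\ell$.

For $i>\ell$, put $j:=\min\{\ell,t\}$, and note that $j+1\le\min\{i,t+1\}$. Since $W\subset M(Q',s)\subset V_i(Q',s)$,
$$
\dim V_i(Q',s)\ge\dim M-(k-\ell)\ge n-S(j)-(k-j)\ge n-S(\min\{i,t+1\}).
$$
This completes the verification of (3.5). ∎

The main result follows by iterating this lemma.

**Theorem 3.9.** *A deterministic method can construct a subgradient of every convex function of $n$ variables from finitely many $k$-probes if and only if*
$$
n\le\frac{k(k+1)}2+1.
$$
*When this inequality holds, let $q^*$ be the least $q\ge0$ with $S(q)\ge n-1$. Then the optimal worst-case number of probes is either $q^*$ or $q^*+1$.*

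*The lower bounds hold already at $x=0$ for support functions of compact convex subsets of $[-1,1]^n$.*

*Proof.* Suppose that $n\le S(k)+1$, so that $q^*\le k$. If $q^*<k$, then $S(q^*+1)\ge n$. Thus Proposition 3.2 gives a method with at most $q^*+1$ probes, whether $q^*<k$ or $q^*=k$.

For the lower bounds, fix any deterministic method. The sets $Q_0:=[-1,1]^n$ and $K_0:=\{0\}$ form a resisting pair of level $0$. Suppose that $t$ probes have been answered and that the method requests $L_{t+1}$. Provided $n\ge S(t+1)+2$, apply Lemma 3.8(b) to obtain $(Q_{t+1},K_{t+1})$, and answer with $P_{L_{t+1}}Q_{t+1}$. Every probed subspace remains matched at all later stages, and the projection onto it never changes.

If the method stops at any stage, then Lemma 3.8(a) provides two disjoint sets that are consistent with all the answers. The method returns the same vector for both of their support functions, and so fails on at least one.

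In particular, if $n\ge S(q)+2$, then $q$ probes can be answered in this way, and a correct method must make more than $q$ probes on $\sigma_{Q_q}$. Hence at least $q^*$ probes are necessary.

Finally, if $n\ge k(k+1)/2+2$, then every probe can be answered. Suppose that the method never stops, and let $C:=\bigcap_tQ_t$. The sets $Q_t$ are nonempty, compact, convex and decreasing. Hence $C$ is nonempty, compact and convex, and
$$
P_{L_i}C=\bigcap_{t\ge i}P_{L_i}Q_t=P_{L_i}Q_i\qquad\text{for each }i.
$$
All the answers are therefore those of the single convex function $\sigma_C$, on which the method does not terminate. ∎

A support function equals its own directional derivative at $0$. So the lower bounds remain valid if a probe also reveals all values of $f$ on $x+L$.

### 3.5 Compact convex sets

By the correspondence in Section 2.1, the theorem has a purely geometric form.

**Corollary 3.10.** *Finitely many orthogonal projections, onto adaptively chosen subspaces of dimension at most $k$, suffice to locate a point of every nonempty compact convex subset of $\mathbb R^n$ deterministically if and only if $n\le k(k+1)/2+1$.*

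## 4 Examples

Section 4.1 shows how the threshold can fail when the setting is changed. Section 4.2 works out the first case beyond the compass theorem.

### 4.1 Counterexamples for variants of the theorem

For $k\ge3$, we have $2k+1\le k(k+1)/2+1$. The first two examples therefore show that, for these $k$, the threshold cannot be reached without adaptivity or without convexity.

**Example 4.1 (probes fixed in advance).** Let $n\ge2k+1$, and fix subspaces $L_1,\dots,L_m$ of dimension at most $k$. Choose $p$ outside all the proper subspaces $L_i+L_j$, and choose $w_i\in L_i^\perp$ with $\langle w_i,p\rangle=1$. Define convex piecewise-linear functions
$$
\psi_i(d):=\langle w_i,d\rangle+\Lambda\,\|P_{(L_i+\mathbb Rp)^\perp}d\|_1 .
$$
On $L_j$, the seminorm in this formula vanishes only on $L_j\cap(L_i+\mathbb Rp)=L_j\cap L_i$, where the linear term also vanishes. So for large $\Lambda$, each $\psi_i$ is nonnegative on each $L_j$. Since $\psi_i=0$ on $L_i$, the function $\psi:=\min_i\psi_i$ satisfies
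$$
\psi=0\ \text{ on }L_1\cup\dots\cup L_m,\qquad \psi(d+\tau p)=\psi(d)+\tau.\tag{4.1}
$$
The convex functions
$$
f:=\sum_i\psi_i,\qquad g:=f-\psi=\max_j\sum_{i\ne j}\psi_i
$$
thus give identical answers at $0$. However, $\langle s,p\rangle=m$ on $\partial f(0)$, while $\langle s,p\rangle=m-1$ on $\partial g(0)$. These probes therefore do not determine a subgradient.

**Example 4.2 (nonconvex functions).** Let $n\ge2k+1$, and consider a deterministic method that stops on the zero function after probing $L_1,\dots,L_m$ at $0$. With $\psi$ as in (4.1), it gives the same output for $\psi$ and $-\psi$. The Clarke subgradients of these piecewise-linear functions satisfy $\langle s,p\rangle=1$ and $\langle s,p\rangle=-1$, respectively, so the method fails on one of them. This contrasts with the bivariate compass theorem, which also holds for nonconvex functions that are locally Lipschitz continuous and directionally differentiable [8].

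The next two examples show that, for $k\ge2$, the dimension restriction disappears for polyhedral subdifferentials and for randomized methods.

**Example 4.3 (polytopes).** If $n\ge2$ and $C=\partial f(x)$ is a polytope, then $n-1$ two-dimensional probes suffice. We add one coordinate at a time, as in [2, Algorithm 4.3].

Suppose that we know a vector $u$ whose maximizers on $C$ all have the same known first $j$ coordinates. For $j=2$, such a vector is found by probing $\operatorname{span}\{e_1,e_2\}$ and exposing a vertex. Next, probe $L:=\operatorname{span}\{u,e_{j+1}\}$. Maximizing $\langle u,\cdot\rangle$ and then $\langle e_{j+1},\cdot\rangle$ selects a vertex $v$ of $P_LC$. Because $P_LC$ is a polytope, some $u'\in L$ exposes $v$. Every maximizer of $\langle u',\cdot\rangle$ on $C$ then maximizes $\langle u,\cdot\rangle$ and has $(j+1)$st coordinate $\langle e_{j+1},v\rangle$. This completes the induction.

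**Example 4.4 (random probes).** Let $C=\partial f(x)$, and draw $u$ uniformly from the unit ball, as in gradient sampling [3]. Almost surely, $\sigma_C$ is differentiable at $u$, and then $\nabla\sigma_C(u)\in C$. The $n$ probes $\operatorname{span}\{u,e_i\}$ reveal this gradient, in every dimension.

### 4.2 Application to functions of four variables

For $k=2$ and $n=4$, Proposition 3.2 gives a short formula. Let $f$ be convex, and put $h:=f'(x;\cdot)$. Let $u=(u_1,u_2,0,0)$ have largest norm in the partial subdifferential for the first two variables. Since $h'(u;\cdot)$ is the support function of the set $C_1$ in that proof,
$$
\Bigl(u_1,\ u_2,\ \tfrac12\bigl[h'(u;e_3)-h'(u;-e_3)\bigr],\ \tfrac12\bigl[h'(u;e_4)-h'(u;-e_4)\bigr]\Bigr)\in\partial f(x).
$$
Only three bivariate restrictions are involved.

**Example 4.5.** Add one variable to a counterexample from [8, Section 4.1]:
$$
f(x):=\max\{x_1+x_2-x_3,\ x_2+x_3-x_1,\ x_3+x_1-x_2\}+|x_4|.
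$$
The compass difference at $0$ has components $\frac12[f'(0;e_i)-f'(0;-e_i)]=0$. It is not a subgradient, since every subgradient satisfies $s_1+s_2+s_3=1$. The partial subdifferential for $(x_1,x_2)$ is the triangle with vertices $(1,1)$, $(-1,1)$ and $(1,-1)$. Taking $u=(1,1,0,0)$ in the formula gives the subgradient $(1,1,-1,0)$.

## 5 Conclusion

For convex functions and deterministic methods, finitely many adaptively chosen $k$-dimensional partial subdifferentials yield an exact subgradient in up to $k(k+1)/2+1$ variables, and no more. In the method attaining this bound, successive maximization accounts for $k(k+1)/2$ variables and the compass difference supplies the last one.

Three questions are left open. Theorem 3.9 leaves a gap of one in the optimal number of probes. For probes fixed in advance, and for nonconvex functions, Examples 4.1 and 4.2 bound the largest dimension by $2k$, but do not determine it for $k\ge2$.
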